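# Uncomputability of Coherence in Fractal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Network coherence measures how far a consensus system strays from agreement under persistent noise. Patterson and Bamieh showed that the fractal dimension of a self-similar network does not determine the growth of this quantity, and asked whether some topological measure does. We consider networks in which each generation consists of copies of the previous one, glued along sets of nodes specified by finite automata. We show that no algorithm can predict their coherence from the gluing rule. For every rational fractal dimension $d>2$, it is undecidable whether first-order coherence stays bounded. For rational $d>4$, the same holds for second-order coherence. For rational $d\ge3$, we also determine all possible growth exponents of first-order coherence: they are exactly the numbers in $[0,1/d]$ that can be computably approximated from above. In particular, there are self-similar networks whose coherence exponent and spectral dimension are uncomputable real numbers.

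## I. INTRODUCTION

Agents that run a consensus algorithm under random disturbances fluctuate around their common average. The mean steady-state variance of these fluctuations is called *network coherence*. It is determined by the Laplacian spectrum, for first-order dynamics and for the second-order dynamics of vehicle formations [2]–[4]. In tori, its growth with the number of nodes $N$ depends only on the dimension [2].

Patterson and Bamieh [1] examined whether this principle survives in self-similar networks. For two families of trees of fractal dimension $d$, they obtained the orders $N^{1/d}$ and $N^{1+2/d}$ for first-order and second-order coherence. These differ from the orders for a torus of the same dimension. They left open whether a purely topological measure captures coherence, and they noted that the link between topology and spectral dimension is not understood.

Barlow [5] determined the spectral dimensions that are compatible with a given fractal dimension. For particular self-similar networks, the exponent can be calculated from the construction. Finite recursions suffice for the trees in [1], and more general edge-replacement graphs are treated in [6]. For the Sierpiński carpet, whose pieces meet along growing sets of nodes, the resistance inequalities of Barlow and Bass [7] give approximations of any accuracy. One might therefore expect that the right measure has simply not been found yet.

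In this work, we show that no such measure can be computed. We study networks whose pieces are glued along sets of nodes described by finite automata. The networks are connected, have bounded degree, and have balls of volume comparable to $r^d$ around every node. We prove two results.

1. For rational $d>2$, no algorithm decides from the gluing rule whether first-order coherence is bounded. For rational $d>4$, none decides this for second-order coherence. Both thresholds are sharp. For $d\ge3$, no algorithm even separates networks within a factor $N^\varepsilon$ of the tree scalings from those within $N^\varepsilon$ of the torus scalings (Theorem IV.1).
2. For rational $d\ge3$, the growth exponents of first-order coherence are exactly the upper semicomputable numbers in $[0,1/d]$ (Theorems IV.2 and IV.3).

Undecidability is known for topological properties of self-affine sets [8], [9], for problems on automaton groups [10], and for quantum spectral gaps [11]. The form of our second result follows Hochman and Meyerovitch's characterization of the entropies of multidimensional shifts of finite type [12]. We know of no earlier uncomputability result for the coherence or spectral dimension of self-similar graphs. We borrow Laakso's construction [13], gluing along bundles of nodes as in [14], Minsky's counter machines [15], and the use of submultiplicativity from [7], [16].

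It is classical that a computation can be encoded as reachability in an automaton-defined graph. The difficulty here is that every piece of the network is connected, so current can bypass the computation at every scale. We control these leaks by placing exponentially many copies of the computation in series.

Section II defines coherence. Section III describes self-similar graphs and our construction, and Section IV analyzes their coherence. Section V discusses graph dimension, and Section VI concludes.

## II. NETWORK COHERENCE

Let $G$ be a connected graph with $N$ nodes and Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Parallel edges count with multiplicity, and loops do not enter the Laplacian $L$. With bounded degrees, merging parallel edges changes each eigenvalue by at most a bounded factor.

### A. Coherence with First-Order and Second-Order Dynamics

The two systems are $\dot x=-\beta Lx+w$ and $\ddot x=-\beta Lx-\beta L\dot x+w$, where $w$ is standard white noise. Their mean steady-state variances about the network average are [1], [2]
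$$
H_{\rm FO}=\frac1{2\beta N}\sum_{i=2}^N\frac1{\lambda_i},\qquad H_{\rm SO}=\frac1{2\beta^2N}\sum_{i=2}^N\frac1{\lambda_i^2}. \tag{1}
$$
We set $\beta=1$.

**Definition II.1.** The *coherence exponent* of a sequence of graphs is $\limsup \log H_{\rm FO}/\log N$. The sequence has *spectral dimension* $d_s$ if $\lambda_i=(i/N)^{2/d_s+o(1)}$ for $i\ge2$ as $N/i\to\infty$.

### B. Related Concepts

*1) Effective resistance.* The *energy* of a function $F$ on the nodes is $\mathcal E(F)=\sum_{\text{edges }uv}(F(u)-F(v))^2$. The resistance $R(u,v)$ is the least constant with $(F(u)-F(v))^2\le R(u,v)\mathcal E(F)$ for all $F$. It is at most the distance from $u$ to $v$, with equality in trees. By [17],
$$
H_{\rm FO}=\frac1{2N^2}\sum_{u<v}R(u,v). \tag{2}
$$

*2) Computable numbers.* A real number is *computable* if an algorithm approximates it to any requested accuracy. It is *upper semicomputable* if it is the infimum of a computable sequence of rationals. Every open interval contains upper semicomputable numbers that are not computable [18].

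## III. SELF-SIMILAR GRAPHS

### A. Gluing Rules

Fix a finite alphabet $\Sigma$ and an integer $B\ge2$. The generation $g$ graph $G_g$ has two *terminals*, labeled $-$ and $+$. Each is a list of nodes indexed by the words in $\Sigma^g$. The graph $G_0$ is a single edge whose endpoints are the terminals.

The graph $G_{g+1}$ is assembled from $B$ copies of $G_g$, called its *children*. We call their $2B$ terminals *ends*.

**Definition III.1.** A *rule* consists of $\Sigma$, $B$, and the following data, which do not depend on $g$.

- A finite list of *joints*. A joint names two ends and a finite automaton that reads two words of equal length in parallel. Node $w$ of the first end is identified with node $w'$ of the second whenever $(w,w')$ is accepted.
- For each sign and each letter $f$, a designated end. Its node $w$ becomes node $fw$ of the terminal of $G_{g+1}$ with that sign.

We say that two ends are *glued fully* if nodes with equal words are identified. The $B^{g-n}$ copies of $G_n$ inside $G_g$ are its *cells of level $n$*. They partition the edges.

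**Definition III.2.** A rule has *fractal dimension* $d$ if its graphs are connected, have uniformly bounded degrees, and every ball of radius $1\le r\le\operatorname{diam}G_g$ in every $G_g$ has between $cr^d$ and $Cr^d$ nodes.

Throughout, $c$ and $C$ are positive constants independent of the generation. Since $G_g$ has $B^g$ edges, $N\asymp B^g$. The tree-like fractals of [1] arise from a one-letter alphabet, with all $B$ children meeting at one node.

The fractal dimension gives the standard bounds (compare [5])
$$
H_{\rm FO}\le CN^{1/d},\qquad H_{\rm SO}\le CN^{1+2/d},\qquad \lambda_i\le C(i/N)^{2/d}. \tag{3}
$$
The first follows from (2), and the second from $\sum\lambda_i^{-2}\le(\sum\lambda_i^{-1})^2$. For the third, place tent functions on $i$ disjoint, nonadjacent balls of radius $c(N/i)^{1/d}$. In particular, $H_{\rm FO}$ is unbounded if $d\le2$, and $H_{\rm SO}$ is unbounded if $d\le4$.

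### B. A Counter Program

A counter program has finitely many states. Its instructions add $\pm1$ to a counter or branch on whether a counter is zero. We use Minsky's simulation of a universal Turing machine [15] in the following form.

**Property III.1.** There is a fixed deterministic program $\mathcal U$ with $h\ge2$ counters and states Start and Halt, with no instruction leaving Halt, such that the following holds. Let $\mathcal N$ be a Turing machine that, on input $k$, outputs a word $y\in\{0,1\}^k$ and a bit $\chi$, using $O(\log k)$ work space. From $\mathcal N$ one can compute an integer $e$ with these two properties.

- Suppose $e<2^k$ and $\mathcal U$ is run with counters modulo $2^k$, starting from $(e,0,\dots,0)$. If it reaches Halt, then the first counter has binary digits $y$, least significant first, and the second equals $\chi$.
- It reaches Halt for all large $k$.

Indeed, $\mathcal U$ finds $k$ by counting the doublings that take $1$ to $0$. It then simulates the machine with code $e$, storing the work tape in counters of size $k^{O(1)}$, and adds $2^{i-1}y_i$ to an output counter. If the simulation overflows, it stops in a state other than Halt.

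Now fix an integer $a\ge3$. A *register letter* is a pair $(i,\xi)$ with $i\in\{0,\dots,a-1\}$ and $\xi\in\{0,1\}^h$. A word $u$ of $k$ register letters encodes

- a *position* $x\in\{0,\dots,a^k-1\}$, with the most significant digit first;
- counters $c=(c_1,\dots,c_h)$ modulo $2^k$, with the least significant bit first.

We write $u=(x,c)$. For $y\in\{0,1\}^k$, let
$$
K(y)=\{x:\ x_i\le a-2\text{ if }y_i=1,\ \ x_i=0\text{ if }y_i=0\}.
$$

An *instruction* has a tail state, a head state, a regular set of register words called its *guard*, and a map $\pi$. Unless specified, the guard contains all words and $\pi$ is the identity. We add states $R$ and $Q$ to $\mathcal U$, with the following instructions.

1. For each $j$, a loop at $R$ and a loop at $Q$ that add $1$ to $c_j$.
2. From $R$ to Start, with guard "$e<2^k$ and $c=(e,0,\dots,0)$".
3. From Halt to $Q$, with guard "$c_2\ne0$ or $x\notin K(c_1)$".
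4. From $Q$ to $R$, adding the bits of $c_1$ to the digits of $x$, letter by letter modulo $a$. The guard requires that $x$ end in exactly $t<k$ digits $a-1$ and that the word $c_1$ be $0^{k-t-1}1^{t+1}$. This instruction sends $x$ to $x+1$.

Every map $\pi$ used here is computed by a finite automaton. It is also *prefix preserving*: it permutes the words of each length, and the first $j$ letters of $\pi(u)$ depend only on the first $j$ letters of $u$. We may assume that the diagram of states and instructions is connected. Its total number $P$ of states and instructions does not depend on $a$ or $\mathcal N$.

Let $\mathcal C_k$ be the undirected graph on pairs (state, register word of length $k$) that joins $(\text{tail},u)$ to $(\text{head},\pi(u))$ for each instruction and each $u$ in its guard. The configurations $(R,x,c)$ with fixed $x$ are mutually connected. We call them *block $x$*.

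**Property III.2.** Let $(y,\chi)$ be the output of $\mathcal N$ on input $k$.

(a) If $\mathcal U$ reaches Halt and $x<a^k-1$, then blocks $x$ and $x+1$ are connected, unless $\chi=0$ and $x\in K(y)$.

(b) Suppose $\chi=0$. Let $\mu$ be the uniform probability measure on $K(y)$, and let $\varphi(x)=\mu\{x':x'<x\}$. There is a function $\Phi$, constant on the components of $\mathcal C_k$, such that
$$
\Phi(R,x,c)=\varphi(x),\qquad \Phi(q,x,c)\in\{\varphi(x),\ \varphi(x)+\mu(x)\}\quad\text{for all states }q.
$$

*Proof.* For (a), follow the run of $\mathcal U$ and then the instructions through $Q$.

For (b), consider first only the edges of $\mathcal U$. Assign $\varphi(x)$ to block $x$ and, if $e<2^k$, to the component of the initial configuration at position $x$. Assign $\varphi(x)+\mu(x)$ to all other configurations at position $x$. Since $\mathcal U$ is deterministic, the initial component contains at most one Halt configuration, which holds the true output. That configuration is joined to $Q$ only if $\mu(x)=0$. Instruction 4 preserves $\Phi$ because $\varphi(x)+\mu(x)=\varphi(x+1)$. All other edges preserve it by construction. ∎

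### C. Programmable Fractals

Fix rationals $d>2$ and $0<\gamma<\gamma'<\min(1,d-2)$. Let $b$ be a large even integer for which $B=b^d$ is an integer. Put
$$
\bar\theta=b^\gamma,\quad \ell=\lceil b^{\gamma'}\rceil,\quad \sigma=\lceil\sqrt b\,\rceil,\quad a=\ell\sigma^2+1,\quad \nu=2^hb,\quad S=\lfloor B/(2b)\rfloor .
$$
The alphabet consists of the $2^ha$ register letters and $S$ *core letters*, two of which are named $s_0$ and $s_1$. We write $\mathbf 0$ for the letter $(0,0)$.

Let $T$ be the graph on the register letters and two extra vertices $*$ and $\circ$, with edges

- $\{(i,0),(i+s,0)\}$ for $s\in\{1,\sigma,\sigma^2\}$ and $i$ a multiple of $s$;
- $\{(i,0),(i,\xi)\}$ for $\xi\neq0$;
- $\{*,\mathbf 0\}$ and $\{*,\circ\}$.

It has $|T|=O(a)$ edges, and every vertex is within distance $\ell+2\sigma$ of $*$. Give $(i,\xi)$ the value $i/(a-1)$, and give $*$ and $\circ$ the value $0$. The energy of this function on $T$ is
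$$
(1+\sigma+\sigma^2)/(a-1)\le3/\ell. \tag{4}
$$

We take $b$ so large that $S>b$ and
$$
a-1\ge2\nu\bar\theta,\quad \ell\ge12P\bar\theta,\quad 4(P+\ell+2\sigma+2)\le b,\quad 2^hab+P|T|<B/2. \tag{5}
$$
Then $\bar\zeta=\log(\nu\bar\theta)/\log(a-1)$ is less than $1$. We choose $k_0\ge2$ with
$$
P\bar\theta\,|T|\sum_{k\ge k_0-1}2^{-\sqrt k}\le\tfrac12,\qquad (1-\bar\zeta)\sqrt{k_0}\ge1. \tag{6}
$$
None of these choices depends on $\mathcal N$. The rule has three kinds of children.

*Strands.* For each letter $f$, take $b$ children in series, with each $+$ end glued fully to the next $-$ end. The two outer ends are the designated ends for $f$. The $+$ end of child number $b/2$ is the *midpoint*. For a register letter $f$, the midpoint is called *port $f$*. The midpoint of strand $s_0$ is port $*$, and the midpoints of the other core strands are glued fully to it.

*Gates.* Each edge $\{f,f'\}$ of $T$ carries a *gate* of $P$ children, one for each state and each instruction. In the following joints, $n$ is the level of the children, $k\ge k_0$, and the word $w$ is arbitrary.

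- The $-$ end of an instruction is glued fully to the $-$ end of its tail.
- Its $+$ end is glued to the $-$ end of its head by $us_1w\sim\pi(u)s_1w$, for $u$ of length $k$ in the guard, and by $\mathbf 0^n\sim\pi(\mathbf 0^n)$.
- Port $f$ is glued to the $-$ end of $R$ by $s_0^ks_1w\sim\mathbf 0^ks_1w$ and $s_0^n\sim\mathbf 0^n$. These nodes are the *entrance*.
- Port $f'$ is glued to the $+$ end of $R$ in the same way, with the letter $(a-1,0)$ in place of $\mathbf 0$. These nodes are the *exit*.

*Reservoir.* By (5), some of the $B$ children are left. The $-$ end of one of them is port $\circ$, and the $-$ ends of the others are glued fully to it.

The machine $\mathcal N$ enters the rule only through the integer $e$ in one guard. The following property is proved in Appendix A.

**Property III.3.** For every $\mathcal N$, this rule has fractal dimension $d$, and all degrees are at most $2B$.

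## IV. COHERENCE ANALYSIS

We first bound the eigenvalues from above when the gates conduct poorly, and then from below. The main theorems follow from suitable choices of $\mathcal N$.

### A. Upper Bounds on the Eigenvalues

Suppose that $\mathcal N$ always outputs $\chi=0$ and $y=\omega_1\cdots\omega_k$, for a fixed binary sequence $\omega$. Write $K_k=K(\omega_1\cdots\omega_k)$, and let $\mu_k,\varphi_k,\Phi_k$ be as in Property III.2. Suppose also that, for some $1<\theta\le\bar\theta$,
$$
\omega_1=\dots=\omega_{k_0}=1,\qquad |K_k|\ge2^{\sqrt k}(\nu\theta)^k\quad(k\ge k_0). \tag{7}
$$
For $k\le k_0$, (5) then gives $|K_k|\ge2^k(\nu\theta)^k$.

Let $\kappa_n$ be the least energy of a function on a gate with level-$n$ children that is $0$ on the entrance and $1$ on the exit. We show that $\kappa_n\le\theta^{-n}$. This holds for $n=0$, since the exit then meets only the edge $R$.

*1) Functions on a cell.* Let $v$ assign a number to each register word of length at most $n$. We define $F_v$ on $G_n$ recursively. On $G_0$, it is the constant $v(\emptyset)$. For $n\ge1$:

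- it equals $v(\emptyset)$ on the core strands and the reservoir;
- on each child of a register strand $f$, it is the function built from $u\mapsto v(fu)$;
- on the gate $\{f,f'\}$, it is the least-energy interpolation between $v(f)$ and $v(f')$.

Here and below, $v(u*)$ and $v(u\circ)$ mean $v(u)$.

By induction, the value of $F_v$ at node $w$ of either terminal is $v(u)$, where $u$ is the longest initial segment of $w$ made of register letters. So the definitions agree along strands. They also agree at gates, because the glued words of a port are empty or begin with a core letter.

A register word $u$ of length $k$ is represented by $b^k$ cells of level $n-k$. Hence
$$
\mathcal E(F_v)=\sum_{k=0}^{n-1}b^k\kappa_{n-k-1}\sum_{|u|=k}D(u),\qquad D(u)=\sum_{\{f,f'\}\in T}\big(v(uf)-v(uf')\big)^2. \tag{8}
$$

*2) A function on a gate.* Let $n\ge1$. For a state $q$ and a word $u=(x,c)$ of length $k$, set
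$$
v_q(u)=\begin{cases}\Phi_k(q,u),&k_0\le k<n,\\ \varphi_k(x),&\text{otherwise.}\end{cases}
$$
Use $F_{v_q}$ on the child $q$ and on every instruction with tail $q$.

These functions agree on the words $us_1w$, because $\Phi_k$ is constant on components. They agree on $\mathbf 0^n$ and $\pi(\mathbf 0^n)$, which both have position $0$. The value is $0$ on the entrance. It is $1$ on the exit, because $K_k$ never uses the digit $a-1$.

The measures $\mu_k$ are consistent under deletion of the last digit. Therefore $v_q(u)$ and all the values $v_q(uf)$ lie in $[\varphi_k(x),\varphi_k(x)+\mu_k(x)]$, and
$$
D(u)\le|T|\,\mu_k(x)^2 .
$$
If $k<k_0-1$, then $v_q(u)=\varphi_k(x)$ and $v_q(u(i,\xi))=\varphi_k(x)+\mu_k(x)\,i/(a-1)$. In that case (4) gives the better bound $D(u)\le3\mu_k(x)^2/\ell$.

Since $\sum_{|u|=k}\mu_k(x)^2=2^{hk}/|K_k|$, equation (8) yields
$$
\kappa_n\le P\sum_{k=0}^{n-1}\frac{\nu^k}{|K_k|}\,\delta_k\,\kappa_{n-k-1},\qquad \delta_k=\begin{cases}3/\ell,&k<k_0-1,\\ |T|,&k\ge k_0-1.\end{cases}
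$$
If the claim holds below $n$, then (5)–(7) give
$$
\theta^n\kappa_n\le P\theta\Big(\frac6\ell+|T|\sum_{k\ge k_0-1}2^{-\sqrt k}\Big)\le1 .
$$
This completes the induction.

*3) Eigenvalues.* In a cell of level $j\ge1$, take the function that is $1$ on the reservoir, has least energy on the gate $\{*,\circ\}$, and is $0$ elsewhere. It vanishes on the terminals of the cell. Its energy is at most $\theta^{1-j}$, and its squared norm is at least $cB^j$.

The $B^{g-j}$ such functions are orthogonal in both norm and energy. By the Courant–Fischer theorem, $\lambda_{B^{g-j}}\le C(B\theta)^{-j}$. Since the eigenvalues are increasing and bounded, we obtain the following.

**Lemma IV.1.** Under the assumptions of this subsection, with $\theta=B^\alpha$, we have $\lambda_i\le C(i/N)^{1+\alpha}$ for all $i$.

### B. Lower Bounds on the Eigenvalues

Now let $\mathcal N$ be arbitrary. Fix $k\ge k_0$ such that $e<2^k$ and $\mathcal U$ reaches Halt. Put $W=K(y)$ if $\chi=0$, and $W=\emptyset$ if $\chi=1$. Let $\rho=b/S<1$.

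*1) Means over bundles.* For a function $F$ and a cell $X$ of level $n$, let $m^\pm(X)$ be the mean of $F$ over the terminal nodes whose words consist of core letters. Write $m(X)=m^-(X)$, and let $\mathcal E_X$ be the energy of $F$ in $X$.

For each word $w$, the strands provide a path of length $b^n$ between the two terminal nodes $w$. These paths are edge-disjoint. The Cauchy–Schwarz inequality over the $S^n$ core words gives
$$
(m^+(X)-m^-(X))^2\le\rho^n\mathcal E_X. \tag{9}
$$
The paths whose words begin with $p$ run through a chain of $b^{|p|}$ fully glued cells, which we call *bundle $p$*. Let $m_p(X)$ be the value of $m$ on its first cell.

Fix a cell $Y$ of level $n+1$, with $n>k$. We write $A\approx A'$ if $|A-A'|\le C_k(\rho^n\mathcal E_Y)^{1/2}$, where $C_k$ does not depend on $n$ or $F$. For cells of level at least $n-k-1$ in $Y$, inequality (9) has three consequences.

- The means $m^\pm$ of all cells in one bundle are $\approx$ each other.
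- If $s$ is a core letter, then $m_{ps}\approx m_p$. Indeed, core strands share their midpoint, and $m_p$ is the average of $m_{ps}$ over $s$.
- In a gate, $m_u(q)\approx m_{u'}(q')$ whenever $(q,u)$ and $(q',u')$ are connected in $\mathcal C_k$. Indeed, the joints carry bundle $us_1$ of the tail through the instruction to bundle $\pi(u)s_1$ of the head.

*2) Crossing a gate.* Let $r_n$ be the least constant such that
$$
(m(X)-m(Y))^2\le r_n\mathcal E_Y
$$
for all $F$ and all strand or reservoir children $X$ of a level-$(n+1)$ cell $Y$. It is finite by connectedness.

In a gate of $Y$, put $M(x)=m_{(x,0)}(R)$. By the observations above, $M(0)$ and $M(a^k-1)$ are $\approx$ the means at the two ports. Property III.2(a) gives $M(x)\approx M(x+1)$ for $x\notin W$.

Suppose $x\in W$. Write its digits as $x'i$. Since $i\le a-2$, the digits of $x+1$ are $x'(i+1)$. Consider all cells $Z$ in the bundles $(x',c')$ of $R$, where $c'$ ranges over the counter words of length $k-1$. There are $\nu^{k-1}$ such cells, each of level $n-k+1$. Let $\mathcal E_{x'}$ be their total energy.

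In each $Z$, the children of strands $(i,0)$ and $(i+1,0)$ have means $\approx M(x)$ and $\approx M(x+1)$, because each block is connected in $\mathcal C_k$. These means differ by at most $2(r_{n-k}\mathcal E_Z)^{1/2}$. Averaging over $Z$ gives
$$
|M(x+1)-M(x)|\le C_k(\rho^n\mathcal E_Y)^{1/2}+2\big(\nu^{1-k}r_{n-k}\mathcal E_{x'}\big)^{1/2}.
$$

Each $x'$ occurs for at most $a$ positions $x$, so $\sum_{x\in W}\mathcal E_{x'}^{1/2}\le(a|W|\mathcal E_Y)^{1/2}$. Every port is separated from $*$ by at most $\ell+2\sigma$ gates, and the mean at $*$ is $\approx m(Y)$. Therefore
$$
r_n^{1/2}\le C_k\rho^{n/2}+\big(C_0|W|\nu^{-k}r_{n-k}\big)^{1/2},\qquad C_0=4a\nu(\ell+2\sigma)^2 .
$$
Note that $C_0$ does not depend on $k$. It follows that $r_n\le C\tau^n$ whenever
$$
\tau\ge\rho\qquad\text{and}\qquad\tau^k>C_0|W|\nu^{-k}. \tag{10}
$$

*3) The remaining children.* Let $X$ be a child in a gate, and let $u$ be a register word of length $k$. Descending through $k$ strand children gives
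$$
|m_u(X)-m(X)|\le\sum_{i=1}^k(r_{n-i}\mathcal E_X)^{1/2}.
$$
Every guard contains a word of length $k$. Thus each instruction has a bundle mean $\approx$ one of its tail, and a bundle mean $\approx$ one of its head. The diagram is connected, and $M(0)$ is $\approx$ the mean at a port. Hence
$$
(m(X)-m(Y))^2\le C\tau^n\mathcal E_Y \tag{11}
$$
for *all* children $X$ of $Y$. For the finitely many levels $n\le k$, this holds by connectedness.

*4) Eigenvalues.* Suppose that $m$ vanishes on all $B^{g-j}$ cells of level $j$. The value of $F$ at the $-$ endpoint of an edge is then a telescoping sum of differences of the form (11), with $0\le n<j$.

Summed over all edges, the squares of the level-$n$ terms total at most $CB^{n+1}\tau^n\mathcal E(F)$. Since $B\tau>1$, the triangle inequality gives $\|F\|^2\le C(B\tau)^j\mathcal E(F)$. The $+$ endpoints are included at the cost of another multiple of $\mathcal E(F)$.

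We have imposed $B^{g-j}$ linear constraints, so $\lambda_{B^{g-j}+1}\ge c(B\tau)^{-j}$. This proves the following.

**Lemma IV.2.** If $\tau=B^{\alpha'}$ satisfies (10), then $\lambda_i\ge c(i/N)^{1+\alpha'}$ for all $i\ge2$.

### C. Undecidability of Coherence

Given a Turing machine $\mathcal M$, let $\mathcal N$ output $y=1^k$, with $\chi=1$ exactly when $\mathcal M$ halts on the blank tape within $\log_2k$ steps.

If $\mathcal M$ never halts, then (7) holds with $\theta=\bar\theta$, by (5). Lemma IV.1 applies with $\alpha=\gamma/d$.

If $\mathcal M$ halts, then $W=\emptyset$ for large $k$, and Lemma IV.2 applies with $\tau=\rho$. The exponent $1+\log\rho/\log B$ tends to $2/d$ as $b\to\infty$.

Taking $b$ large and substituting in (1), we obtain our first main result.

**Theorem IV.1.** *Fix rationals $d>2$, $\varepsilon>0$, and $0<\alpha<\min(1,d-2)/d$. There is an algorithm that converts any Turing machine $\mathcal M$ into a rule of fractal dimension $d$ with the following properties.*

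*(a) If $\mathcal M$ does not halt, then $\lambda_i\le C(i/N)^{1+\alpha}$, and*
$$
H_{\rm FO}\ge cN^{\alpha},\qquad H_{\rm SO}\ge cN^{1+2\alpha}.
$$

*(b) If $\mathcal M$ halts, then $\lambda_i\ge c(i/N)^{2/d+\varepsilon}$ for $i\ge2$, and*
$$
H_{\rm FO}\le C,\qquad H_{\rm SO}\le\begin{cases}C,&d>4,\\ CN^{4/d-1+\varepsilon},&d\le4.\end{cases}
$$

*Consequently, among rules of fractal dimension $d$, boundedness of $H_{\rm FO}$ is undecidable. If $d>4$, so is boundedness of $H_{\rm SO}$.*

### D. Networks with a Prescribed Exponent

Let $\alpha$ be upper semicomputable, with $0<\alpha<\min(1,d-2)/d$. Choose $\gamma\ge\alpha d$ in Section III-C, and put
$$
\theta=B^\alpha,\qquad \zeta=\frac{\log(\nu\theta)}{\log(a-1)}\le\bar\zeta .
$$
The number $\zeta$ is upper semicomputable, so there is a computable sequence of rationals $\zeta_k\downarrow\zeta$. By repeating terms, we may assume that $\zeta_k$ is computed in $O(\log k)$ space.

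We define $\omega$ recursively, writing $n_k=\omega_1+\dots+\omega_k$. Set $\omega_k=1$ if $k\le k_0$ or $n_{k-1}<\zeta_kk+\sqrt k$, and set $\omega_k=0$ otherwise. Let $\mathcal N$ output $\omega_1\cdots\omega_k$ and $\chi=0$. This takes $O(\log k)$ work space, and $|K_k|=(a-1)^{n_k}$.

We claim that $n_k\ge\zeta k+\sqrt k$ for $k\ge k_0$. For $k=k_0$, this follows from (6). If $\omega_k=0$, it holds by definition. If $\omega_k=1$, it is inherited from $k-1$, because $\sqrt k-\sqrt{k-1}\le1-\zeta$ by (6). Thus (7) holds, and Lemma IV.1 gives $\lambda_i\le C(i/N)^{1+\alpha}$.

In the other direction, $n_k\le k_0+1+\max_{j\le k}(\zeta_jj+\sqrt j)$. Hence $n_k/k\to\zeta$, and
$$
\big(C_0|K_k|\nu^{-k}\big)^{1/k}\to\theta .
$$
So every $\tau>\theta$ satisfies (10) for some large $k$. Lemma IV.2 then gives $\lambda_i\ge c(i/N)^{1+\alpha'}$ for every $\alpha'>\alpha$. Substituting both bounds in (1) proves the next theorem.

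**Theorem IV.2.** *Let $d>2$ be rational, and let $\alpha$ be upper semicomputable with $0<\alpha<\min(1,d-2)/d$. There is a rule of fractal dimension $d$ whose spectral dimension is $2/(1+\alpha)$ and for which*
$$
H_{\rm FO}=N^{\alpha+o(1)},\qquad H_{\rm SO}=N^{1+2\alpha+o(1)}.
$$
*In particular, the spectral dimension and both growth exponents can be uncomputable.*

### E. The Set of Coherence Exponents

In Appendix B, we show that every rule with a fractal dimension has an upper semicomputable coherence exponent. By (3) and the degree bound, this exponent lies in $[0,1/d]$.

For $d\ge3$, Theorem IV.2 realizes all interior values, and Theorem IV.1(b) realizes $0$. To obtain $1/d$, take a one-letter alphabet and a single strand of $b\ge4$ children. Attach each of the other $b^d-b$ children to its midpoint by one end. The resulting graphs are trees, and the argument of Appendix A shows that they have fractal dimension $d$. Most pairs of nodes are at distance $\asymp N^{1/d}$, so (2) gives $H_{\rm FO}\asymp N^{1/d}$. This completes the classification.

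**Theorem IV.3.** *Let $d\ge3$ be rational. A real number is the coherence exponent of a rule of fractal dimension $d$ if and only if it lies in $[0,1/d]$ and is upper semicomputable.*

## V. COHERENCE AND GRAPH DIMENSION

Table I compares networks that have the same fractal dimension.

**TABLE I.** Coherence scalings in a fixed integer fractal dimension $d\ge5$.

| Network | $H_{\rm FO}$ | $H_{\rm SO}$ |
|---|---|---|
| Torus [2] | $1$ | $1$ |
| Theorem IV.1, $\mathcal M$ halts | $1$ | $1$ |
| Theorem IV.2 | $N^{\alpha+o(1)}$ | $N^{1+2\alpha+o(1)}$ |
| Theorem IV.1, $\mathcal M$ does not halt | at least $N^{1/d-\varepsilon}$ | at least $N^{1+2/d-\varepsilon}$ |
| Tree-like fractal [1] | $N^{1/d}$ | $N^{1+2/d}$ |

The first and last rows are the extreme cases allowed by (3). An algorithm that is given the entire rule still cannot separate the second row from the fourth. This answers the question of [1] negatively for computable measures on our class of rules. Any measure that gives the coherence exponent through a computable formula must itself be uncomputable. The spectral dimension, proposed in [1] as a replacement for the fractal dimension, is uncomputable by Theorem IV.2.

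Numerical extrapolation from early generations fails for the same reason. The bound on $\kappa_n$ uses only the outputs of $\mathcal N$ for $k<n$, with constants independent of $\mathcal M$. If $\mathcal M$ halts after exactly $t$ steps, then $H_{\rm FO}\ge cN^\alpha$ for all generations $g\le2^t$, although $H_{\rm FO}$ is bounded over all generations. The length of this transient has no computable bound in terms of the size of the rule.

Our constructions need terminals that grow with the generation. They do not apply to fractals whose pieces meet in boundedly many nodes, or to symmetric carpets.

## VI. CONCLUSION

We have studied noisy consensus on self-similar networks glued by finite automata. In rational fractal dimension, boundedness of first-order coherence is undecidable above dimension two, and boundedness of second-order coherence is undecidable above dimension four. At or below these dimensions, the respective quantities are always unbounded. For rational $d\ge3$, the first-order exponents are exactly the upper semicomputable numbers in $[0,1/d]$. It remains open to complete this classification for $d<3$, and to determine whether the exponent is always computable when $d\le2$.

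## APPENDIX A. DERIVATION OF THE FRACTAL DIMENSION

We prove Property III.3.

*Contacts between cells.* The joints form a forest on the $2B$ ends, and the designated ends belong to no joint. Each joint is a restriction of a prefix-preserving permutation of $\Sigma^n$. For an instruction, apply $\pi$ to the longest initial segment of register letters. For an entrance, exchange $s_0$ and $\mathbf 0$ in the longest initial segment made of these two letters. An exit is treated in the same way.

Consider a terminal of a level-$j$ cell in $G_g$. Unless it belongs to a terminal of $G_g$, there is a first ancestor in which it is not part of a terminal. There it consists of the words with a given prefix in one end, and only the joints of that ancestor act on it. Following the forest, we reach at most one prefix in each end.

Hence the terminals of level-$j$ cells fall into *clusters* of at most $2B$, and identifications occur only within clusters. Taking $j=0$ bounds the degrees by $2B$.

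*Upper volume bound.* There is a $1$-Lipschitz function on $G_j$ that equals $0$ on the $-$ terminal and $b^j$ on the $+$ terminal. To construct it, add $(i-1)b^{j-1}$ to the previous generation's function on the $i$th child of each strand, and use the constant $b^j/2$ on all other children.

A path shorter than $b^j$ therefore cannot cross a level-$j$ cell from one terminal to the other. It stays in the cells that meet the two clusters of its initial cell. There are at most $4B$ of these, so a ball of radius less than $b^j$ has at most $CB^j$ nodes.

*Lower volume bound.* Let $\Delta_n=\operatorname{diam}G_n$. Every joint identifies at least one pair of nodes at every level.

From any node of $G_{n+1}$, we can reach the node $s_0^n$ of some port in at most $b^{n+1}/2+(P+2)\Delta_n$ steps, by following a strand or by passing through a gate or a reservoir child. From there, we reach the node $s_0^n$ of port $*$ by crossing at most $\ell+2\sigma$ children $R$. By (5),
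$$
\Delta_{n+1}\le b^{n+1}+2(P+\ell+2\sigma+2)\Delta_n\le b^{n+1}+\tfrac b2\Delta_n .
$$
Thus $G_n$ is connected and $\Delta_n\le2b^n$. A ball of radius $2b^j$ contains a level-$j$ cell, which has at least $cB^j$ nodes. Since $B^j=(b^j)^d$, the property follows. ∎

## APPENDIX B. DERIVATION OF UPPER SEMICOMPUTABILITY

Consider any rule with a fractal dimension. Let $\Omega_n$ be the largest resistance between two nodes of $G_n$, and let $H_n=H_{\rm FO}(G_n)$. Each $\Omega_n$ is a rational number computable from $n$. By the degree bound, $\Omega_n$ and $H_n$ are bounded away from zero for large $n$.

*Equal growth rates.* By (2), $H_n\le\Omega_n$. Conversely, fix a function $F$ on $G_n$, a node, and a nested chain of cells containing that node. Let $\bar F_j$ be the mean of $F$ on the level-$j$ cell, regarded as a copy of $G_j$. The degree bound and (1) give
$$
(\bar F_{j-1}-\bar F_j)^2\le\frac{C\,\mathcal E(F)}{B^j\lambda_2(G_j)}\le C'H_j\,\mathcal E(F).
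$$
Telescoping yields $\Omega_n^{1/2}\le C\big(1+\sum_{j\le n}H_j^{1/2}\big)$. The coherence exponent therefore equals $\limsup\log\Omega_n/(n\log B)$.

*The graph of cells.* Let $\mathcal A(n,m)$ be the graph on the $B^m$ level-$n$ cells of $G_{n+m}$ in which two cells are adjacent if a joint directly identifies a node of one with a node of the other.

Its degrees are bounded uniformly in $n$ and $m$. Indeed, the neighbors of a cell lie in a ball of radius $2\operatorname{diam}G_n\le CB^{n/d}$. This ball has $O(B^n)$ edges, and each neighbor has $B^n$ edges.

Adjacency depends on $n$ only through the set of automaton states that have an accepting continuation of length $n$. This set is eventually periodic in $n$. So there are $n_1$ and $p\ge1$ such that
$$
\mathcal A(n,m)=\mathcal A(n_1,m)\qquad\text{for all }m\text{ and all }n=n_1+jp,\ j\ge0 .
$$
We may take $n_1$ large.

*Submultiplicativity.* Fix such an $n$ and a function $F$ on $G_{n+m}$. Let $f(X)$ be the value of $F$ at one chosen node of each level-$n$ cell $X$. The oscillation of $F$ on $X$ is at most $(\Omega_n\mathcal E_X)^{1/2}$. Adjacent cells share a node, so the energy $J$ of $f$ on $\mathcal A(n,m)$ is at most $C\Omega_n\mathcal E(F)$.

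Now transfer $f$ to $G_{n_1+m}$ by giving each node the value of one level-$n_1$ cell that contains it. By the degree bound, cells that contain the same node are at bounded distance in $\mathcal A(n_1,m)$. Hence the new function has energy at most $CJ$, and on each cell $X$ it differs from $f(X)$ by at most $C\sqrt J$.

It follows that the oscillation of $f$ is at most $C(\Omega_{n_1+m}J)^{1/2}$. Adding the oscillation of $F$ within cells, we obtain an integer $C_1$ with
$$
\Omega_{n+m}\le C_1\,\Omega_n\,\Omega_{n_1+m}. \tag{12}
$$

By (12), the sequence $C_1\Omega_{n_1+jp}$ is submultiplicative in $j$. Taking $m<p$ in (12) shows that the intermediate generations grow no faster. By Fekete's lemma, the coherence exponent equals
$$
\inf_{j\ge1}\frac{\log\big(C_1\Omega_{n_1+jp}\big)}{jp\log B}.
$$
This is the infimum of a computable sequence, so it is upper semicomputable. ∎
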